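# Product Error Bounds for the Generalized Reduced Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar approximates the optimal value function of a Markov decision process using a feature matrix Φ and a constraint matrix W. Their error bound and its later refinements have order h(ε+δ), where h is the horizon, ε the error due to Φ, and δ the error due to W. We show that this sum can be multiplied by the error τ with which W approximates the optimal Lagrange multipliers.

For every Φ and W we construct a predictor with error O(h(ε+δ) min{1, hτ}). If τ ≤ 1/(28h) at the successor distributions of the constraints, the leading factor h disappears. A reweighted GRLP with the same number of constraints then has error O(ε+δ), and our predictor has error O((ε+δ) min{1, hτ}). The corresponding policies lose at most one more factor h. Under a standard access model, the predictor and the policy are computed at a cost independent of the number of states. The improved rates and the threshold 1/h are optimal up to logarithmic factors.

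## I. Introduction

Approximate dynamic programming has two goals. *Prediction* asks for an estimate of the optimal value function, and *control* asks for a good policy. The approximate linear program (ALP) [1], [2] pursues them by restricting the linear program of the MDP to the span of a few features. It keeps a constraint for every state-action pair, so in practice its constraints are sampled [3] or combined.

Lakshminarayanan and Bhatnagar [4] analysed arbitrary nonnegative combinations of constraints. They observed that the matrix W of coefficients acts as a feature matrix for the Lagrange multipliers. Their bound, however, does not improve when W approximates those multipliers well. We prove bounds that do.

1. For every W, the prediction and control errors are bounded by a product of the primal and dual approximation errors (Theorem 10).
2. Once the dual error is below a constant multiple of 1/h, the horizon factor can be removed from the main theorem of [4] (Theorem 11).
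3. The resulting rates and this threshold are optimal up to logarithmic factors (Theorem 13).

Sections II and III fix notation and recall earlier results. Sections IV and V develop the two operations that we combine in Sections VI and VII.

## II. Markov Decision Processes

The MDP has n states, d actions, a discount factor α ∈ (0,1), and rewards normalized so that g ∈ [0,1]^{nd}. Put h = 1/(1−α).

Let P be the nd×n matrix with rows p_a(s,·), and define E by (EJ)(s,a) = J(s). We write

$$HJ=g+\alpha PJ,\qquad B=E-\alpha P .$$

The value function of a policy u is J_u. We fix an optimal stationary deterministic policy u\*, with value function J\*. The vector of action gaps is

$$\Delta=EJ^*-HJ^*=BJ^*-g\ge 0 .$$

For a distribution c on the states, let λ\*_c(s,a) be the expected discounted number of visits to (s,a) under u\*, started from c. This is an optimal Lagrange multiplier of the exact linear program. It has total mass h, it is supported on pairs with Δ = 0, and

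$$B^\top\lambda_c^*=c. \tag{1}$$

## III. Generalized Reduced Linear Program

Let Φ be an n×k feature matrix with rows φ(s)^⊤. Let W be an nd×m matrix whose columns w_1,…,w_m are probability distributions. The GRLP is

$$\min_{r\in\mathbb R^k}\ c^\top\Phi r\qquad\text{s.t.}\quad W^\top E\Phi r\ge W^\top H\Phi r . \tag{2}$$

As in [5], no bounding set is imposed on r.

**Assumption 1:** The span of Φ contains a function ψ ≥ 1 with αPψ ≤ βEψ for some β < 1.

This is the Lyapunov condition of [2], [4], with ψ rescaled. When the constants are in the span, we may take ψ = 1 and β = α. We use the norms

$$\|x\|_{1,c}=\sum_s c(s)|x(s)|,\qquad \|x\|_{1,\psi}=\sum_s\psi(s)|x(s)|,\qquad \|x\|_{\infty,1/\psi}=\max_s\frac{|x(s)|}{\psi(s)} .$$

For vectors indexed by state-action pairs, ψ(s,a) means ψ(s).

We allow only some columns of W to serve as constraints. Fix a nonempty set I ⊆ {1,…,m}, and let W_I be the corresponding submatrix. The setting of [4] is W_I = W.

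**Definition 1:** The two projections of [4] are

$$(\Gamma J)(s)=\inf\{\phi(s)^\top r: E\Phi r\ge HJ\},$$

$$(\hat\Gamma J)(s)=\inf\{\phi(s)^\top r: W_I^\top E\Phi r\ge W_I^\top HJ\}.$$

The two error terms are

$$\epsilon=\min_r\|J^*-\Phi r\|_{\infty,1/\psi},\qquad \delta=\|\Gamma J^*-\hat\Gamma J^*\|_{\infty,1/\psi}.$$

Let r\* attain the first minimum. We assume δ < ∞ throughout.

### A. Earlier results

The main theorem of [4] (Theorem 42 of the extended version) states that a solution Ĵ_c = Φr̂ of (2) satisfies

$$\|J^*-\hat J_c\|_{1,c}\le \frac{c^\top\psi}{1-\beta}\,(6\epsilon+2\delta). \tag{3}$$

Theorem 43 there states a control bound of order (ε+δ)/(1−β)². Its proof uses (3) where a max-norm estimate is needed, and we do not rely on it.

Lakshminarayanan, Bhatnagar and Szepesvári [5] lowered 6 to 5, with a variant of δ. They also studied *core states*, whose feature vectors conically generate all the others. If W_I retains every constraint at the core states, their variant equals δ, and δ ≤ 2ε. Indeed, in that case Φr\* − εψ ≤ Γ̂J\* ≤ ΓJ\* ≤ Φr\* + εψ.

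With core states and ψ = 1, Shariff and Szepesvári [6] obtained prediction error 10αεh and control error 20αεh². These are the best bounds of this kind known to us. Even for the full ALP, the bound of [2] is 2εh.

On the dual side, Abbasi-Yadkori, Bartlett, Chen and Malek [7] optimize over a linear family of occupancy measures, with a penalty on violations of (1). Their guarantee does not benefit from good value features. Bas-Serrano and Neu [8] use both Φ and W for average-reward problems, under exact realizability on both sides and a coherence condition.

Products of value errors and occupancy errors are familiar from doubly robust evaluation of a *given* policy [9], [10]. Here the optimal policy is unknown, and we want both its value function and a policy that competes with it.

### B. Motivation

**Definition 2:** The *dual approximation error* of W at a distribution c is

$$\tau(c)=\min_{q}\ \|\lambda_c^*/h-Wq\|_{1,\psi},$$

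where q ranges over the probability simplex in ℝ^m. We also set

$$\kappa(c)=\min\{c^\top\psi,\ 7h\,\tau(c)\},\qquad c_i=P^\top w_i,\qquad \tau_I=\max_{i\in I}\tau(c_i).$$

We ask two questions.

- Can the factor c^⊤ψ in (3) be replaced by one that vanishes with τ(c)?
- Can a good approximation of the multipliers remove the factor 1/(1−β)?

For the unmodified program (2), both answers are negative (Section VIII-A). Both become positive after a correction computed from the same Φ and W.

Our constructions take as input a number ρ > 0 with

$$\rho\ge\max\{2\epsilon,\delta\}.$$

Note 1 explains when this input can be dropped.

## IV. Approximate Least Upper Bound Projection

For y ∈ ℝ^I, define

$$(\mathcal Ly)(s)=\inf\{\phi(s)^\top r: W_I^\top E\Phi r\ge y\},$$

and put y\* = W_I^⊤HJ\*. Thus Γ̂J = 𝓛(W_I^⊤HJ). The function 𝓛y is stored as |I| numbers and evaluated at a state by one small linear program.

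The following facts are essentially those of [4].

**Lemma 3:**

(i) If t ≥ 0 and y ≥ y′ − tW_I^⊤Eψ, then 𝓛y ≥ 𝓛y′ − tψ. In particular, this holds when y ≥ y′ − t**1**.

(ii) J\* − δψ ≤ 𝓛y\* ≤ J\* + 2εψ.

(iii) Γ̂ has a unique fixed point V̂, and ‖J\* − V̂‖_{∞,1/ψ} ≤ ρ/(1−β).

*Proof:* If Φr is feasible for y, then Φr + tψ is feasible for y′. Also w_i^⊤Eψ ≥ 1. This proves (i).

The constraint EΦr ≥ HJ\* is equivalent to Φr ≥ J\*. Hence ΓJ\* ≥ J\*, which gives the lower bound in (ii). The function Φr\* + εψ is feasible for y\*, which gives the upper bound.

By (i) and (ii), 𝓛 is finite-valued. Assumption 1 and (i) show that Γ̂ is a β-contraction in ‖·‖_{∞,1/ψ}. By (ii), its fixed point satisfies

$$\|J^*-\hat V\|_{\infty,1/\psi}\le\rho+\beta\|J^*-\hat V\|_{\infty,1/\psi}. \qquad ∎$$

## V. Multiplier Correction

In this section we fix a distribution c, a function V and a number ℓ > 0 such that

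$$|J^*-V|\le\ell\psi. \tag{4}$$

We improve V in two steps. The first finds an approximate multiplier in the cone of W. The second converts it into a rule for acting until a stopping time.

**Definition 4:** Let ḡ be the vector g − BV, clipped coordinatewise to [−3ℓψ, 3ℓψ]. A pair (s,a) is *rejected* if (g−BV)(s,a) < −3ℓψ(s). The *correction program* maximizes the concave function

$$F(\lambda)=\bar g^\top\lambda-2\ell\,\|c-B^\top\lambda\|_{1,\psi} \tag{5}$$

over λ = hWq, with q in the simplex.

The penalty on the flow constraint comes from [7]. Subtracting BV is potential-based reward shaping [11], and rejection is a form of action elimination [12]. Together they let the penalty scale with ℓ rather than with the size of J\*.

Put U = J\* − V, and let D = BU − ḡ be the gap vector for the clipped rewards. We have

$$g-BV=BU-\Delta,\qquad |BU|\le2\ell\psi .$$

So clipping from above never occurs, and no pair with Δ = 0 is rejected. Moreover,

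$$D=\Delta\ \text{ on unrejected pairs},\qquad D\ge\ell\psi\ \text{ on rejected pairs}. \tag{6}$$

**Lemma 5:** Let λ solve the correction program to within η ≥ 0, and put ξ = c − B^⊤λ. Then

$$R:=D^\top\lambda+\ell\|\xi\|_{1,\psi}\ \le\ 7\ell h\,\tau(c)+\eta. \tag{7}$$

*Proof:* Since ḡ^⊤λ = U^⊤(c−ξ) − D^⊤λ, inequality (4) gives

$$c^\top U-F(\lambda)=D^\top\lambda+U^\top\xi+2\ell\|\xi\|_{1,\psi}\ge R .$$

By (1) and (6), the same identity gives F(λ\*_c) = c^⊤U.

For every x ∈ ℝ^{nd},

$$|\bar g^\top x|\le3\ell\|x\|_{1,\psi},\qquad \|B^\top x\|_{1,\psi}\le|x|^\top(E\psi+\alpha P\psi)\le2\|x\|_{1,\psi}.$$

Hence F is 7ℓ-Lipschitz in ‖·‖_{1,ψ}. Some feasible point is within hτ(c) of λ\*_c, so F(λ) ≥ c^⊤U − 7ℓhτ(c) − η. ∎

The vector λ need not be the visit vector of any policy. If we simply normalized it into a policy, the process could drift to states about which λ says nothing. The following rule stops the excess flow instead.

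**Definition 6:** Let

$$b=\max\{E^\top\lambda,\ c+\alpha P^\top\lambda\}=E^\top\lambda+\xi_+ ,$$

where the maximum and the positive part are coordinatewise. At state s, the *stopping rule* draws action a with probability λ(s,a)/b(s). With the remaining probability, or if b(s) = 0, it draws nothing. It stops if it draws nothing or draws a rejected pair. Otherwise it executes the action and continues.

Let T be the stopping time, with α^∞ = 0. For the process started from c, define

$$\lambda'(s,a)=\mathbf E\sum_{t<T}\alpha^t\mathbf 1\{s_t=s,a_t=a\},\qquad \zeta(s)=\mathbf E\big[\alpha^T\mathbf 1\{s_T=s\}\big].$$

**Lemma 7:** We have B^⊤λ′ = c − ζ and

$$\Delta^\top\lambda'+\ell\,\zeta^\top\psi\le R. \tag{8}$$

*Proof:* Let ν(s) be the expected discounted number of visits to s up to and including time T. Counting arrivals gives ν = c + αP^⊤λ′. Counting departures gives ν = E^⊤λ′ + ζ. The identity follows.

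Let ν_N count only the visits up to time N. Then ν_0 = c ≤ b. If ν_N ≤ b, the discounted vector of actions executed up to time N is at most λ, and therefore

$$\nu_{N+1}\le c+\alpha P^\top\lambda\le b .$$

By induction, ν ≤ b. It follows that λ′ ≤ λ, that λ′ vanishes on rejected pairs, and that

$$\zeta(s)\le\xi_+(s)+\sum_{a:\,(s,a)\text{ rejected}}\lambda(s,a).$$

Combining these facts with (6) gives (8). ∎

**Definition 8:** Under the stopping rule, let

$$J^\circ(s)=\mathbf E_s\Big[\sum_{t<T}\alpha^tg(s_t,a_t)+\alpha^TV(s_T)\Big].$$

The *corrected predictor* J^† is J° clipped to [V − ℓψ, V + ℓψ].

Let u_V be greedy with respect to V. Let u° follow the stopping rule until time T, and u_V from then on. The *corrected policy* u^† is whichever of u° and u_V has the larger return from c.

**Theorem 9:** Under (4), with λ as in Lemma 5,

$$\|J^*-J^\dagger\|_{1,c}\le\min\{2\ell\,c^\top\psi,\ R\}\le2\ell\,\kappa(c)+\eta, \tag{9}$$

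$$\|J^*-J_{u^\dagger}\|_{1,c}\le\frac{2(\ell\,\kappa(c)+\eta)}{1-\beta}. \tag{10}$$

*Proof:* Telescoping g = BJ\* − Δ up to time T gives

$$J^*(s)-J^\circ(s)=\mathbf E_s\Big[\sum_{t<T}\alpha^t\Delta(s_t,a_t)+\alpha^TU(s_T)\Big].$$

Take absolute values and average over c. By (4) and (8), ‖J\* − J°‖_{1,c} ≤ R.

The clipping interval contains J\* and has width 2ℓψ. So clipping does not increase the error at any state, and it caps that error at 2ℓψ. With (7), this proves (9).

Since |HV − HJ\*| ≤ βℓψ, a greedy action has gap at most 2βℓψ. Under every policy, α^t **E**_s ψ(s_t) ≤ β^tψ(s). Summing the discounted gaps gives

$$0\le J^*-J_{u_V}\le\frac{2\beta\ell}{1-\beta}\,\psi. \tag{11}$$

The same telescoping for u° now yields

$$c^\top(J^*-J_{u^\circ})=\Delta^\top\lambda'+\zeta^\top(J^*-J_{u_V})\le\frac{2R}{1-\beta}.$$

Taking the better of this bound and (11) proves (10). ∎

## VI. A Simple Bound

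Correcting the fixed point V̂ once answers our first question. No condition on τ is needed.

**Main Result 1: Product bounds for every W**

**Theorem 10:** Take V = V̂ and ℓ = ρ/(1−β), and solve the correction program exactly. Then

$$\|J^*-J^\dagger\|_{1,c}\le\frac{2\rho}{1-\beta}\,\min\{c^\top\psi,\ 7h\tau(c)\}, \tag{12}$$

$$\|J^*-J_{u^\dagger}\|_{1,c}\le\frac{2\rho}{(1-\beta)^2}\,\min\{c^\top\psi,\ 7h\tau(c)\}. \tag{13}$$

*Proof:* Lemma 3(iii) gives (4). Apply Theorem 9 with η = 0. ∎

With ρ = max{2ε,δ}, we have 2ρ ≤ 4ε + 2δ. Thus the bound (12) never exceeds the bound (3), and it tends to zero with either the primal error ρ or the dual error τ(c).

## VII. Improved Bounds

The factor 1/(1−β) in (12) comes from iterating Γ̂. The input that Γ̂ ideally needs is

$$y_i^*=w_i^\top g+\alpha\,c_i^\top J^*,\qquad i\in I .$$

We now estimate these numbers with corrected predictors. The resulting iteration reduces the error at a rate that does not depend on β.

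**Main Result 2: Removal of the horizon factor**

**Theorem 11:** Suppose τ_I ≤ 1/(28h).

(a) After at most max{0, ⌈log₂(h/ρ)⌉} rounds, each solving |I| correction programs, we obtain a function V with

$$\|J^*-V\|_{\infty,1/\psi}\le3\rho .$$

(b) One further round gives a nonnegative matrix W′ with |I| columns and the following property. For every distribution c, the GRLP (2) with W′ in place of W has a solution, and every solution Ĵ′_c satisfies

$$\|J^*-\hat J'_c\|_{1,c}\le7\rho\,c^\top\psi. \tag{14}$$

(c) For every c, correcting V exactly with ℓ = 3ρ gives

$$\|J^*-J^\dagger\|_{1,c}\le6\rho\,\min\{c^\top\psi,\ 7h\tau(c)\}, \tag{15}$$

$$\|J^*-J_{u^\dagger}\|_{1,c}\le\frac{6\rho}{1-\beta}\,\min\{c^\top\psi,\ 7h\tau(c)\}. \tag{16}$$

*Proof:* (a) Start with V_0 = 0 and ℓ_0 = h, which satisfy (4). Suppose (V_j, ℓ_j) satisfies (4).

For each i ∈ I, solve the correction program for the distribution c_i to within ℓ_j/8. By Lemma 5,

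$$R_i\le7h\tau_I\ell_j+\ell_j/8\le3\ell_j/8. \tag{17}$$

Let J_i^† be the corrected predictor. Let y_i be any number within ℓ_j/8 of w_i^⊤g + αc_i^⊤J_i^†. By (9), |y_i − y_i\*| ≤ ℓ_j/2.

Let V_{j+1} be 𝓛y clipped to [0,h]. Lemma 3(i) and (ii) show that V_{j+1} satisfies (4) with

$$\ell_{j+1}=\rho+\ell_j/2 .$$

Hence ℓ_j ≤ 2ρ + h2^{−j}, which proves (a).

(b) Solve the |I| correction programs once more, with the final V, with ℓ = 3ρ, and to within ℓ/8. Let λ′_i and ζ_i be the vectors of Definition 6. As in (17), Lemmas 5 and 7 give

$$\Delta^\top\lambda_i'+3\rho\,\zeta_i^\top\psi\le\tfrac38\cdot3\rho. \tag{18}$$

In particular, ζ_i^⊤ψ ≤ 3/8.

The columns of W′ are w′_i = w_i + αλ′_i. Normalizing them does not change the program. By Lemma 7,

$$B^\top w_i'=E^\top w_i-\alpha\zeta_i .$$

Write x = Φr − J\*, so that BΦr − g = Bx + Δ. Constraint i of the new GRLP then reads

$$w_i^\top E\Phi r-y_i^*\ \ge\ \alpha\big(\zeta_i^\top x-\Delta^\top\lambda_i'\big). \tag{19}$$

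The left side equals w_i^⊤(Ex + Δ).

First consider Φr = Φr\* + 3εψ, for which 2εψ ≤ x ≤ 4εψ. The left side of (19) is at least 2ε, and the right side is at most 3ε/2. So this point is feasible, and it has c^⊤x ≤ 2ρ c^⊤ψ.

Next consider any feasible point, and put t = ‖(−x)_+‖_{∞,1/ψ}. By (18), the right side of (19) is at least −(3/8) max{t, 3ρ}. Lemma 3(i) and (ii) therefore give

$$t\le\rho+\tfrac38\max\{t,3\rho\}.$$

This excludes t > 3ρ, so t ≤ 17ρ/8.

The program is thus feasible and bounded below, and so it has a solution. At any solution,

$$\|x\|_{1,c}=c^\top x+2c^\top(-x)_+\le\big(2+\tfrac{17}{4}\big)\rho\,c^\top\psi ,$$

which proves (14).

(c) Apply Theorem 9 with ℓ = 3ρ and η = 0. ∎

Each constraint of W′ is an original constraint continued until a stopping time. Petrik and Zilberstein [13] proposed rolling out ALP constraints under the guidance of dual information. Here the correction program chooses both the actions and the stopping time. Repeated recentring and halving of an error bound is also used in variance-reduced value iteration [14].

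**Note 1:** Let ρ_0 = max{2ε,δ}. A version of (a) holds without any knowledge of ρ_0. Run the iteration with ℓ_j = h(3/4)^j, and additionally clip V_{j+1} to [V_j − ℓ_jψ, V_j + ℓ_jψ].

Condition (4) passes from j to j+1 whenever ℓ_j ≥ 4ρ_0. So it still holds at the first index j with ℓ_j < 4ρ_0. All later iterates stay within 4ℓ_jψ of that V_j. Hence, for every j,

$$\|J^*-V_j\|_{\infty,1/\psi}\le\max\{20\rho_0,\ \ell_j\}.$$

For control, one can try ρ on a dyadic grid covering ρ_0 and keep the policy with the best return. This costs a factor 2 in (13) and (16). The bounds (12), (14) and (15) do use the input ρ.

## VIII. Discussion

### A. On Error Terms

*Some correction is necessary.* Take two states that swap deterministically, one action, and rewards 1/2 ± (1+α)ε with ε ≤ 1/4. Then J\* = h/2 ± ε.

Let Φ = ψ = **1**, let c be uniform, and let W be the identity. Then δ = 0 and τ ≡ 0. The constraints of (2) are

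$$(1-\alpha)r\ge \tfrac12\pm(1+\alpha)\epsilon .$$

So the GRLP has error (1+α)εh, and so does every program that keeps a nonempty subset of these constraints. In contrast, with ρ = 2ε, the bound (14) is 14ε and the bound (12) is zero.

*A small τ need not require knowledge of u\*.* Let ψ = 1 and partition the states into blocks. Give W one column for each block and action, uniform on that block. Suppose that every transition law

- is within σ in ℓ₁ of its blockwise average, and
- puts mass at most σ′ on the blocks where u\* is not constant.

The state marginal of λ\*_{c_i}/h is a mixture of transition laws, so it has the same two properties. Changing the action to a fixed one on the mixed blocks costs at most 2σ′. Averaging within blocks then costs at most σ. Hence τ_I ≤ σ + 2σ′.

### B. On Computation

We count each of the following as one operation:

- reading an entry of c, g, ψ, Φ, W, W^⊤EΦ or P^⊤W;
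- sampling from c, from a column of W, or from a transition law;
- solving a linear program with k variables and |I| constraints;
- for control only, taking one greedy action with respect to V.

Access to entries of P^⊤W is the assumption made in [7]. It is available, for example, when each state has few predecessors and they can be listed. It is stronger than the forward simulator of [6].

Let M² bound the mean of ψ² under c and under every w_i and c_i. If ψ = 1, then M = 1.

**Theorem 12:** Let η, p ∈ (0,1). With probability at least 1−p, we can construct the function V of Theorem 11(a), and predictors and policies that satisfy (12), (13), (15) and (16) up to an additive η. The number of operations is polynomial in

$$k,\ m,\ d,\ h,\ \frac1{1-\beta},\ M,\ \frac1\rho,\ \frac1\eta,\ \frac1p,$$

and does not depend on n. The same holds for evaluating a predictor at a given state to accuracy η.

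*Proof:* We clip every V to [0,h]. This does not increase its error, and it allows us to take ℓ ≤ h.

Consider the correction program at λ = hWq. Put f = 2ℓψ·sign(c − B^⊤λ), which can be evaluated at any given state. A supergradient with respect to q is hW^⊤(ḡ + Bf).

Draw (s,a) from w_i and s′ from p_a(s,·). Then

$$h\big(\bar g(s,a)+f(s)-\alpha f(s')\big)$$

is an unbiased estimate of coordinate i of the supergradient. Its second moment is at most (7hℓM)². So the whole vector has second moment at most G², where G = 7hℓM√m.

Run N steps of projected stochastic ascent on the simplex, with step size γ = √(2/N)/G. If q\* is a maximizer, then

$$\mathbf E\|q_{t+1}-q^*\|_2^2\le\mathbf E\|q_t-q^*\|_2^2-2\gamma\,\mathbf E\big[F(hWq^*)-F(hWq_t)\big]+\gamma^2G^2 .$$

Sum over t, and use concavity and ‖q_1 − q\*‖₂² ≤ 2. The average iterate has expected suboptimality at most G√(2/N). By Markov's inequality, it has accuracy η′ with probability at least 1−p′ once N ≥ 2G²/(p′η′)².

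The values J°(s), the inputs y_i and the policy returns are computed from expectations of discounted returns in [0,h], together with clipping and averaging. Truncated simulation and Hoeffding's inequality estimate them at polynomial cost.

To approximate V̂, iterate V ← 𝓛y with clipping, where y estimates W_I^⊤HV to within η′. By Lemma 3, the errors satisfy ℓ_{j+1} ≤ ρ + η′ + βℓ_j.

In both iterations, each new V is stored through y alone, so simulations are not nested across rounds. Choosing η′ and p′ polynomially small and taking a union bound completes the proof. ∎

Like (3), the bound (14) concerns a GRLP with exact coefficients. We do not analyse the effect of estimating those coefficients.

### C. On Optimality

Let ψ = 1 and W_I = W. A *Q-query planner* is given Φ, W, c, P^⊤W, W^⊤g and the error bounds. Each query reveals the reward and the transition law of one state-action pair.

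For prediction, the planner may use Q queries to produce its estimate J̃(s) at a state s. For control, it may use Q queries before the start and Q more at each time step.

**Main Result 3: Matching lower bounds**

**Theorem 13:** Let Q ≥ 1, 0 < ε_0 ≤ 1/2 and 0 < τ_0 ≤ 1. Put L = ⌈log₂(6hQ)⌉, and suppose L ≤ h/2. For every Q-query planner, each of the following holds on some instance with d = 2, k ≤ 3, m ≤ 6, ε ≤ ε_0 and δ ≤ 2ε_0.

(a) τ_I = 0, τ(c) ≤ τ_0, and

$$\mathbf E\|J^*-\tilde J\|_{1,c}\ge\frac{\epsilon_0\min\{1,h\tau_0\}}{16L}.$$

(b) τ_I = 0, τ(c) ≤ τ_0, and the expected control error from c is at least

$$\frac{\epsilon_0\,h\min\{1,h\tau_0\}}{16L^2}.$$

(c) max{τ_I, τ(c)} ≤ 4L/h, and

$$\mathbf E\|J^*-\tilde J\|_{1,c}\ge\frac{\epsilon_0h}{8L}.$$

*Proof:* We hide a leaf in a binary tree, a standard device in planning lower bounds [15].

The states include an absorbing state x_+ with reward 1, and all binary words of length less than L. The empty word is ∅. An action appends one bit, and a word is *submitted* when its length reaches L. At most one word of length L is *secret*.

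In each family below, the data given to the planner do not depend on the secret. Each query or submission tests at most one word. The hypotheses imply h ≥ 2, so α^h ≥ 1/4.

We first record a two-point bound. Suppose J\*(∅) equals v_0 without a secret and v_1 with any secret, and suppose there are at least 2Q candidate secrets. Fix a run of the planner on the instance without a secret. A uniformly random secret goes untested with probability at least 1/2, and in that case the run is unchanged.

The expected errors at ∅ in the two cases therefore sum to at least |v_1 − v_0|/2. So on some instance,

$$\mathbf E|\tilde J(\varnothing)-J^*(\varnothing)|\ge|v_1-v_0|/4. \tag{20}$$

*Parts (a) and (b).* Let Φ = **1**, and let W consist of the two unit columns at x_+. All rewards are 1, except that submitting a non-secret word pays 1 − 2ε_0. Let c put mass

$$\theta=\min\{1,\ h\tau_0/(2L)\}\ \ge\ \min\{1,h\tau_0\}/(2L)$$

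on ∅, and the rest on x_+.

In (a), every submission leads to x_+. In (b), a secret exists and leads to x_+, while every other submission returns to ∅.

In both cases h − 2ε_0 ≤ J\* ≤ h = J\*(x_+). Hence ε ≤ ε_0, δ = 0 and τ_I = 0. From ∅, the optimal policy reaches x_+ in L steps. Therefore

$$\tau(c)\le2\theta(1-\alpha^L)\le2\theta L/h\le\tau_0 .$$

In (a), |v_1 − v_0| = 2ε_0α^{L−1} ≥ ε_0/2. Multiplying (20) by θ proves the claim.

In (b), at most 3hQ ≤ 2^L/2 words are tested by the end of the first ⌊h⌋ steps. Start at ∅, and compare with the run in which every submission fails. For a uniformly random secret, the two runs agree over these steps with probability at least 1/2.

In that event there are ⌊h/L⌋ ≥ h/(2L) failures, each with discounted cost at least ε_0/2. So for some secret the expected loss from ∅ is at least ε_0h/(8L). Multiplying by θ proves the claim.

*Part (c).* Add a second absorbing state x_−. The reward is 1 − ε_0/L at x_− and at every word. Submitting the all-zero word leads to x_−. The secret, if there is one, is nonzero and leads to x_+. Every other submission returns to ∅.

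Let Φ consist of the indicators of x_+, of x_−, and of the set of words. Let W consist of the six unit columns at ∅, x_+ and x_−. These are core states, so δ ≤ 2ε. Let c be the point mass at ∅.

With a secret, the optimal policy reaches x_+ from any word within 2L steps. Hence J\* ∈ [h − 2ε_0, h] on the words, and v_1 ≥ h − ε_0.

Without a secret, J\* = v_0 = h − ε_0h/L on the words, and every policy is optimal. We take u\* ≡ 0, which reaches x_− from any word within 2L steps.

In both cases ε ≤ ε_0, and τ ≤ 4L/h at every initial distribution. Since L ≤ h/2, we have v_1 − v_0 ≥ ε_0h/(2L). Now (20) proves the claim. ∎

For polynomial Q, the factor L is logarithmic. Parts (a) and (b) match (15) and (16) up to factors of order L and L², respectively.

Part (c) shows that the hypothesis of Theorem 11 is necessary up to a factor of order L. When δ = O(ε), prediction error O(ε) is attainable for τ_I ≤ 1/(28h). At τ_I = 4L/h, error of order εh/L is already unavoidable.

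## IX. Conclusion

Earlier GRLP bounds add the errors due to the features and the constraints, and multiply the sum by the horizon. We showed that, after a correction computed from the same matrices, this sum is also multiplied by the error in approximating the Lagrange multipliers. Below a dual error of order 1/h, the leading horizon factor can be removed, and a GRLP of the original size attains the horizon-free bound.

Two questions remain open. One is to close the logarithmic gaps in Theorem 13. The other is whether the same prediction bounds hold without access to P^⊤W.

## References

[1] P. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *J. Math. Anal. Appl.*, 1985.

[2] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, 2003.

[3] D. P. de Farias and B. Van Roy, "On constraint sampling in the linear programming approach to approximate dynamic programming," *Math. Oper. Res.*, 2004.

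[4] C. Lakshminarayanan and S. Bhatnagar, "A generalized reduced linear program for Markov decision processes," *AAAI*, 2015, and extended version; see also arXiv:1409.3536.

[5] C. Lakshminarayanan, S. Bhatnagar and C. Szepesvári, "A linearly relaxed approximate linear program for Markov decision processes," *IEEE Trans. Automatic Control*, 2018; arXiv:1704.02544.

[6] R. Shariff and C. Szepesvári, "Efficient planning in large MDPs with weak linear function approximation," *NeurIPS*, 2020; arXiv:2007.06184.

[7] Y. Abbasi-Yadkori, P. L. Bartlett, X. Chen and A. Malek, "Large-scale Markov decision problems via the linear programming dual," arXiv:1901.01992.

[8] J. Bas-Serrano and G. Neu, "Faster saddle-point optimization for solving large-scale Markov decision processes," arXiv:1909.10904.

[9] N. Kallus and M. Uehara, "Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning," *Operations Research*, 2022.

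[10] L. van der Laan and N. Kallus, "Fitted occupancy-ratio evaluation without Bellman completeness," arXiv:2607.05375.

[11] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: theory and application to reward shaping," *ICML*, 1999.

[12] J. MacQueen, "A test for suboptimal actions in Markovian decision problems," *Operations Research*, 1967.

[13] M. Petrik and S. Zilberstein, "Constraint relaxation in approximate linear programs," *ICML*, 2009.

[14] A. Sidford, M. Wang, X. Wu and Y. Ye, "Variance reduced value iteration and faster algorithms for solving Markov decision processes," *SODA*, 2018.

[15] M. Kearns, Y. Mansour and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.
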